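# Bounding the Design Space of Folklore Weisfeiler-Lehman: Arbitrary Equivariant Sets Still Require $t=n^{1-o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of graph neural networks (GNNs) is commonly measured against the Weisfeiler-Lehman (WL) hierarchy. The $(k,t)$-FWL+ framework of Feng et al. widens this hierarchy. It stores colors of $k$-tuples and aggregates over $t$ further nodes, each drawn from an arbitrary equivariant set. With $t=n-k$ it can distinguish all graphs on at most $n$ nodes. Known lower bounds do not say whether better sets could reduce $t$, because every fixed pair of non-isomorphic graphs is separated by some instance of $(2,1)$-FWL+.

We prove a lower bound for the entire design space. For every $k\le(\log n)^{1/9}$, **every complete instance of $(k,t)$-FWL+ has $t\ge n^{1-o(1)}$**, whatever resources are spent on computing its sets. More generally, for fixed $a$ and $\varepsilon>0$, no equivariant encoding with $n^{1-\varepsilon}$ bits per $a$-tuple makes $n^{1-\varepsilon}$-dimensional WL complete: $2^{n^{1-o(1)}}$ non-isomorphic graphs still receive the same output. The exponent is optimal, since $O(n\log^2 n)$ bits per node suffice without any message passing. A restriction on $k$ is necessary, since $t=1$ suffices for $k=\lceil 2\log n\rceil$. The proof uses tensor codes to build exponentially many WL-equivalent graphs, each with only $n^{o(1)}$ automorphism orbits on $a$-tuples.

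## 1 Introduction

Message passing GNNs distinguish no more graphs than the 1-dimensional WL test [2, 3]. There are two common ways to go further. One is to color tuples of nodes, as in $k$-WL and Folklore WL ($k$-FWL). The other is to supply precomputed structural information. Feng et al. [1] combine the two in $(k,t)$-FWL+, where the information arrives through equivariant sets that select the neighbors of each tuple. They show that $t=n-k$ suffices to solve graph isomorphism. They also ask for a quantitative analysis of expressive power over the whole space of equivariant sets.

When every set is the full node set, the method is bounded by $(k+t)$-WL [1, Theorem 3.2]. The Cai-Fürer-Immerman (CFI) graphs [4] then force $k+t=\Omega(n)$. General equivariant sets, however, may be defined through Gaussian elimination, automorphism orbits or canonical forms. This leaves the first question: **Can well-chosen equivariant sets make $(k,t)$-FWL+ complete with small $k$ and $t$?** Structural encodings raise the same issue. Their limits are usually proved one encoding at a time, by showing that some level of WL computes the encoding. The second question is therefore: **How long must an equivariant encoding be to make WL complete, if its computation is free?**

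No single hard pair of graphs can answer either question, since one bit of an encoding separates it. We instead construct an exponentially large family of highly symmetric graphs. An equivariant encoding is constant on automorphism orbits, so it can store very little on such graphs. We show that WL learns nothing about a member of the family beyond what is stored. The pigeonhole principle then gives many graphs with the same output.

This settles both questions up to a factor $n^{o(1)}$. For $k\le(\log n)^{1/9}$, the exponent in the bound $t=n-k$ cannot be improved anywhere in the design space. To our knowledge, no lower bound valid for all instances was previously known, not even $t\ge2$. For encodings, the threshold is $n^{1\pm o(1)}$ bits. It is the same for node encodings with no refinement as for tuple encodings followed by $n^{1-\varepsilon}$-WL.

## 2 Preliminaries

**Notations.** Graphs are simple, undirected and uncolored. Our lower bounds therefore also apply when node colors are allowed. We write $[m]=\{1,\dots,m\}$ and use $\{\!\!\{\cdot\}\!\!\}$ for multisets. Logarithms are binary. The isomorphism type of a tuple records the equalities and adjacencies among its entries. A test is *$n$-complete* if it distinguishes all non-isomorphic graphs with at most $n$ nodes.

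**$s$-dimensional WL.** For $s\ge2$, the $s$-WL test first colors each $s$-tuple by its isomorphism type. An iteration appends, for each position, the multiset of colors obtained by substituting every node into that position. Graphs are compared by their color histograms.

**$(k,t)$-FWL+ [1].** An *equivariant set* assigns a subset $ES(\mathbf v)\subseteq V(G)$ to each graph $G$ and each $\mathbf v\in V(G)^k$, so that $ES(\varphi\mathbf v)=\varphi(ES(\mathbf v))$ for every isomorphism $\varphi$. An *instance* is a choice of equivariant sets $ES_1,\dots,ES_t$, where $k\ge2$ and $t\ge1$. Starting from isomorphism types, it computes

$$
\mathcal C^{l}(\mathbf v)=\mathrm{HASH}\Big(\mathcal C^{l-1}(\mathbf v),\ \{\!\!\{(\mathcal C^{l-1}(\mathbf u)\mid \mathbf u\in Q_{\mathbf w}(\mathbf v))\mid \mathbf w\in ES_1(\mathbf v)\times\dots\times ES_t(\mathbf v)\}\!\!\}_t\Big).
$$

The neighborhood tuple $Q_{\mathbf w}(\mathbf v)$ is a list of $k$-tuples, each read from fixed positions of $(\mathbf v,\mathbf w)$. We need no other property of it. The multiset $\{\!\!\{\cdot\}\!\!\}_t$ is nested, with $w_1$ innermost and $w_t$ outermost.

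Let $t_k(n)$ be the least $t$ for which some instance is $n$-complete. Proposition 3.1 of [1] gives $t_k(n)\le n-k$ for $n>k$.

## 3 The limits of equivariant sets and equivariant encodings

### 3.1 From equivariant sets to equivariant encodings

Take any non-isomorphic graphs $G_1,G_2$. Put $ES(\mathbf v)=V(G)$ if $G\simeq G_1$, and $ES(\mathbf v)=\emptyset$ otherwise. This is a valid instance of $(2,1)$-FWL+, and it separates the pair in one iteration. Equivariant sets can thus carry any information about a graph, and the useful question concerns quantity:

***How much information can an instance receive through its equivariant sets?***

**Definition 3.1.** An **encoding** $F$ of *arity* $a\ge1$ and *length* $\beta\ge1$ assigns a map $F_G:V(G)^a\to\{0,1\}^\beta$ to each graph $G$ with at most $n$ nodes, so that $F_H(\varphi\mathbf v)=F_G(\mathbf v)$ for every isomorphism $\varphi:G\to H$.

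An encoding may depend on $n$, and we place no limit on the cost of computing it. Features of smaller arity, including graph-level features, are special cases. By *$s$-WL with $F$* we mean $s$-WL whose initial color also lists the values of $F$ on all $a$-tuples formed from the entries of the tuple.

The next definition describes a winning strategy in Hella's bijective game [5].

**Definition 3.2.** We write $G\equiv^F_s H$ if there is a nonempty set $\mathcal I$ of partial isomorphisms from $G$ to $H$, each defined on at most $s$ nodes, with the following properties.

1. Every member preserves $F$ on all tuples from its domain.
2. $\mathcal I$ is closed under restriction.
3. If $\theta\in\mathcal I$ is defined on fewer than $s$ nodes, there is a bijection $h:V(G)\to V(H)$ with $\theta\cup\{u\mapsto h(u)\}\in\mathcal I$ for every $u$.

The *membership encoding* of an instance sends $(\mathbf v,w)$ to the $t$ bits that record whether $w\in ES_i(\mathbf v)$. It has arity $k+1$ and length $t$.

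**Proposition 3.3.** *Suppose $G\equiv_s^F H$. Then $s$-WL with $F$ does not distinguish $G$ and $H$. If $F$ is the membership encoding of an instance of $(k,t)$-FWL+ and $s\ge k+t$, then that instance does not distinguish them either.*

### 3.2 A lower bound for every encoding

Our main theorem provides one family of graphs that defeats all short encodings.

**Theorem 3.4.** *Let $d\ge8$ and $n\ge d^{4d^4}$ be integers. There is a family $\mathcal G$ of connected graphs, all of the same order and with at most $n$ nodes, such that the following hold for every $a\ge1$.*

1. *Every graph in $\mathcal G$ has at most $n^{2a^2/d}$ automorphism orbits on $a$-tuples.*
2. *For every encoding $F$ of arity $a$ and length $\beta\le n^{1-6a^2/d}$, the family contains at least $2^{n^{1-4/d}}$ pairwise non-isomorphic graphs that are pairwise $\equiv^F_s$-equivalent for all $s\le n^{1-3/d}$.*

Applying this to membership encodings bounds the whole design space.

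**Theorem 3.5.** *Let $d$ and $n$ be as above. Every instance of $(k,t)$-FWL+ with $t\le n^{1-6(k+1)^2/d}$ gives the same output on at least $2^{n^{1-4/d}}$ pairwise non-isomorphic graphs with at most $n$ nodes. Consequently, uniformly for $2\le k\le(\log n)^{1/9}$,*

$$
n^{1-o(1)}\le t_k(n)\le n-k .
$$

The bound holds for any number of iterations. It also holds for the neural version of any instance, at any width, because its representations are functions of the colors.

### 3.3 Upper bounds

***Can the restrictions on the length and on the arity be relaxed?***

Neither can be relaxed by much.

**Proposition 3.6.** *There is an encoding of arity 1 and length $O(n\log^2 n)$ such that the set of node codes determines every graph with at most $n$ nodes up to isomorphism.*

**Corollary 3.7.** *Fix $0<\varepsilon<1$. For $1\le a\le(\log n)^{1/9}$ and $\max(a,2)\le s\le n^{1-\varepsilon}$, the least length of an encoding of arity $a$ that makes $s$-WL $n$-complete is $n^{1\pm o(1)}$.*

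**Proposition 3.8.** *If $n\ge2$ and $k\ge2\log n$, then $t_k(n)=1$.*

So $t_k(n)$ falls from $n^{1-o(1)}$ to $1$ as $k$ grows from $(\log n)^{1/9}$ to $2\log n$. Appendix B proves the results of this section from the construction that follows.

## 4 Twisted tensor graphs: a large family with few orbits

As in the CFI construction, our graphs represent linear systems that differ only in their right-hand sides, which we call *twists*. We need a space of inequivalent twists, each preserved up to equivalence by a large group. Its dimension must far exceed the number of orbits of that group. The proofs for this section are in Appendix C.

### 4.1 The code and its twists

Fix $d$ and $n$ as in Theorem 3.4 and put $m=d^2$. The number $n^{1/(m(d+1))}$ is at least $d^{3d+1}$. By Bertrand's postulate there is a prime $p$ between half of this number and the number itself. Put

$$
\mathbb F=\mathbb F_p,\qquad X=\mathbb F^d,\qquad q=|X|=p^d,\qquad \Omega=X^m,\qquad P=p^m .
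$$

Then $|\Omega|=P^d$ and $p\ge d^{3d}\ge2^{72}$. Since $p\ge 2^{d+1}$, we also have $P^{d+1}\le n\le(2p)^{m(d+1)}\le P^{d+2}$. Hence

$$
P\le n^{1/d},\qquad P^{d-j}\ge n^{1-(j+2)/d}\quad\text{for } j\ge0. \tag{1}
$$

Let $\Gamma$ be the group of unitriangular affine maps of $X$, that is, maps of the form

$$
\gamma(\xi)_i=\xi_i+\sum_{j<i}c_{ij}\xi_j+c_i .
$$

Its order is $p^{d(d+1)/2}$. The group $\Gamma^m$ acts on $\Omega$ coordinatewise. Groups act on functions by $(gf)(x)=f(g^{-1}x)$. Orthogonal complements refer to $\langle f,f'\rangle=\sum_x f(x)f'(x)$. Appendix A recalls the terminology for codes.

**Proposition 4.1.** *The group $\Gamma$ has at most $p^{a^2-1}$ orbits on $X^a$. Moreover, there are a $\Gamma$-invariant code $K\le\mathbb F^X$ of relative distance at least $1/2$ and a subspace $B\le\mathbb F^\Omega$ such that, with $T=K^{\otimes m}$,*

$$
\dim B\ge P^{d-2},\qquad B\cap T^\perp=0,\qquad gb-b\in T^\perp\quad\text{for all } b\in B,\ g\in\Gamma^m .
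$$

Elements of $\Omega$ are *points*. An *$i$-line* is a set of $q$ points obtained by fixing all coordinates except the $i$-th. For an $i$-line $\ell$, let $\ell(\xi)$ be its point with $i$-th coordinate $\xi$. This identifies $\ell$ with $X$.

Let $K_i\le\mathbb F^\Omega$ consist of the functions whose restriction to every $i$-line lies in $K$. Then $T=\bigcap_iK_i$. For a twist $b\in\mathbb F^\Omega$, consider the following system in the unknowns $y_1,\dots,y_m\in\mathbb F^\Omega$:

$$
\mathcal L_b:\qquad \sum_{i=1}^m y_i(x)=b(x)\ \text{ for each point }x,\qquad y_i|_\ell\in K^\perp\ \text{ for each $i$ and each $i$-line }\ell .
$$

The line constraints say that $y_i\in K_i^\perp$. Thus $\mathcal L_b$ is solvable exactly when $b\in\sum_iK_i^\perp=T^\perp$.

The tensor power is what keeps the number of orbits small. The gadget that checks one line will be large and may have many orbits. But the same gadget is reused on every line, while the dimension of the twist space grows exponentially in $m$.

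### 4.2 The graphs

**Short equations.** Fix a basis of $K$ and an enumeration $\xi^{(1)},\dots,\xi^{(q)}$ of $X$. For every $i$-line $\ell$, basis vector $f$ and $\gamma\in\Gamma$, introduce auxiliary variables $r_j=r_{\ell,f,\gamma,j}$ for $0\le j\le q$, with the equations

$$
r_0=0,\qquad r_j=r_{j-1}+f(\xi^{(j)})\,y_i\big(\ell(\gamma\xi^{(j)})\big)\quad(j\in[q]),\qquad r_q=0. \tag{2}
$$

Each middle equation has three variables, even if a coefficient is zero. Since $K$ is $\Gamma$-invariant, an assignment to $y_i|_\ell$ extends to a solution of all equations (2) of $\ell$ exactly when it lies in $K^\perp$. The extension is unique and linear.

**Cells.** The *cells* are the points, the lines and one further symbol $*$. A point owns its equation $\sum_iy_i(x)=b(x)$. An $i$-line $\ell$ owns the variables $y_i(x)$ with $x\in\ell$, its auxiliary variables, and its equations (2).

**Construction of $G_b$.**

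1. For each variable $u$, add a cycle on the $3p$ nodes $(u,\alpha,j)$ with $\alpha\in\mathbb F$ and $j\in\{0,1,2\}$. The cyclic order is $(u,\alpha,0),(u,\alpha,1),(u,\alpha,2),(u,\alpha+1,0),\dots$
2. For each point equation or equation (2), denoted $e$, add a clique with one node $(e,\mu)$ for each satisfying assignment $\mu$ to its variables. Join $(e,\mu)$ to $(u,\mu(u),0)$ for each variable $u$ of $e$.
3. A cell owns the nodes of its variables and equations. Each line also owns one new *anchor* node, joined to all its other nodes.
4. The nodes so far have $m+5$ *kinds*: three positions $j$ on cycles, point-equation nodes, line-equation nodes, and anchors of each of the $m$ directions. Number the kinds from $1$ to $m+5$. For kind $j$, add a *hub* joined to all nodes of that kind and to $j$ new leaves. The cell $*$ owns the hubs and leaves.

The family in Theorem 3.4 is $\mathcal G=\{G_b\mid b\in B\}$. It has three properties.

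**Proposition 4.2.** *The graphs $G_b$ are connected and have the same order, which is at most $P^{d+1}$. For $b\in B$, the graph $G_b$ has at most $P^{2a^2}$ automorphism orbits on $a$-tuples.*

**Proposition 4.3.** *An isomorphism class contains $G_b$ for at most $2^P$ twists $b\in B$.*

**Proposition 4.4.** *Let $F$ be an encoding of arity $a\le P^{d-1}$ and length $\beta$. Then $B$ has a partition into at most $2^{\beta P^{2a^2}}$ parts such that $G_b\equiv_s^FG_{b'}$ whenever $b,b'$ lie in the same part and $s\le P^{d-1}$.*

## 5 Related works

**WL lower bounds.** Cai, Fürer and Immerman [4] proved that WL needs linear dimension. Evdokimov and Ponomarenko [7] proved an analogue for coherent configurations. Recently, Hordan, Dym and Seppelt [8] extended the bound to multigraphs with simple spectrum and deduced that several architectures, including N$^2$-GNN, are incomplete on them. Such results exhibit hard pairs, so they constrain those instances whose sets WL can compute. Theorem 3.5 removes that condition at a cost of $n^{o(1)}$.

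**Feature-based methods.** Subgraph counts [9], homomorphism counts [10] and spectral invariants [11] have been analyzed individually. Theorem 3.4 uses only the arity and length of a feature. Random node features can give universality [12], and Nerem et al. [13] bound their power in terms of palette size and number of trials. A sample of random features is not equivariant, so that setting differs from ours.

**Generalized quantifiers.** Hella [5] proved lower bounds against all quantifiers of a given arity, using structures of higher arity. On graphs, a binary quantifier can already express any property. The closest precursor of our argument is due to Dawar and Hella [6]. They showed that fixed-point logic with finitely many generalized quantifiers does not capture polynomial time, even over a fixed signature. We take from that work the idea that an arbitrary oracle gives little help on structures with few types. Our setting also includes counting with nearly linearly many variables, which calls for a large family of such structures that WL cannot separate.

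**Codes and linear systems.** The invariance of suitable monomial codes under triangular affine maps is familiar from polar codes [14]. Local testability of tensor codes is due to Ben-Sasson and Sudan [15] and Viderman [16]; see also [17]. Appendix A adapts their arguments and is included for completeness. Building local solutions from short consequences of a linear system is a standard technique [18, 19]. Our contribution is the large space of invariant twists, its realization by graphs with few orbits, and the resulting bound for arbitrary encodings.

## 6 Limitations, future works, and conclusions

**Limitations:** The results are worst-case and asymptotic, and the graphs are far larger than any benchmark. They concern encodings of finite length, since one real number of unlimited precision can name any isomorphism class. Theorem 3.5 uses the product form $ES_1\times\dots\times ES_t$ specified in [1]. An unrestricted equivariant set of $t$-tuples would be an encoding of arity $k+t$.

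**Future works:** We do not know whether $t_k(n)=\Theta(n)$ for fixed $k$. It also remains to locate the value of $k$, between $(\log n)^{1/9}$ and $2\log n$, at which $t_k(n)$ becomes small.

**Conclusions:** Equivariant sets can separate any given pair of graphs, but for small $k$ no choice of them brings completeness below $t=n^{1-o(1)}$. The same obstruction applies to every equivariant encoding of small arity. It comes from symmetry, so spending more computation on the encoding does not remove it.

# Appendix

## A Additional preliminaries

A *code* is a linear subspace of $\mathbb F^Y$ for a finite set $Y$. The *density* of a function is the fraction of coordinates where it is nonzero, and $\operatorname{dist}(f,f')$ is the density of $f-f'$. The *relative distance* of a code is the least density of a nonzero word. A tensor product of codes consists of the functions whose restriction to every axis-parallel line lies in the corresponding factor. Relative distances multiply under tensor products.

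The first lemma follows the argument of Viderman [16].

**Lemma A.1.** *Let $C_j\le\mathbb F^{X_j}$, for $j=1,2,3$, have relative distance at least $\eta$. Let*

$$
f_1\in\mathbb F^{X_1}\otimes C_2\otimes C_3,\qquad f_2\in C_1\otimes\mathbb F^{X_2}\otimes C_3,\qquad f_3\in C_1\otimes C_2\otimes\mathbb F^{X_3}.
$$

*Suppose $\lambda,f_1,f_2,f_3$ all agree outside a set $D$ of density $\epsilon$. Then $\operatorname{dist}(\lambda,C_1\otimes C_2\otimes C_3)\le3\epsilon/\eta^3$.*

*Proof.* We may assume $\epsilon<\eta^3/3$. For $j=1,2$, let $L_j$ be the set of $x_j\in X_j$ such that $D$ has density below $\eta^2/2$ in the slice with $j$-th coordinate $x_j$. By Markov's inequality, $X_j\setminus L_j$ has density at most $2\epsilon/\eta^2<\eta$.

We claim that $f_1=f_2$ on $L_1\times L_2\times X_3$. Otherwise, for some $x_1\in L_1$ and $x_2\in L_2$, the words $f_1(x_1,x_2,\cdot)$ and $f_2(x_1,x_2,\cdot)$ of $C_3$ differ on at least an $\eta$ fraction of $X_3$. At each such position, $f_3$ differs from one of them. By symmetry, suppose it differs from $f_1$ for at least an $\eta/2$ fraction of all $x_3$. For each of these, $f_1(x_1,\cdot,x_3)$ and $f_3(x_1,\cdot,x_3)$ are distinct words of $C_2$. So $D$ has density at least $\eta^2/2$ in the slice of $x_1$, a contradiction.

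No nonzero word of $C_1$ vanishes on $L_1$. Hence there is a linear map $\pi:\mathbb F^{X_1}\to C_1$ that reads only the coordinates in $L_1$ and is the identity on $C_1$. Apply $\pi$ to $f_1$ along the first axis to obtain $f\in C_1\otimes C_2\otimes C_3$. By the claim, $f=f_2$ on $X_1\times L_2\times X_3$. Therefore $\operatorname{dist}(\lambda,f)\le\epsilon+2\epsilon/\eta^2\le3\epsilon/\eta^3$. ∎

**Lemma A.2.** *Let $K\le\mathbb F^X$ have relative distance at least $1/2$, where $|X|=q$. For $\lambda:X^j\to\mathbb F$, let $\rho_i$ be the fraction of $i$-lines on which $\lambda$ is not in $K$, and put $\rho=\sum_i\rho_i$. Then*

$$
\operatorname{dist}(\lambda,K^{\otimes j})\le q\,2^{15j}\rho .
$$

*Proof.* We use induction on $j$. If $j\le2$, then either $\rho=0$ and $\lambda\in K^{\otimes j}$, or $\rho\ge1/q$ and the bound is trivial.

For $j\ge3$, split $[j]$ into three blocks, each of size $\lfloor j/3\rfloor$ or $\lceil j/3\rceil$. The complement of a block has at most $4j/5$ elements. For a block $J$, consider each slice obtained by fixing the coordinates in $J$, and replace $\lambda$ there by a nearest word of $K^{\otimes(j-|J|)}$. Call the result $f_J$. Averaging the induction hypothesis over the slices gives

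$$
\operatorname{dist}(\lambda,f_J)\le q\,2^{12j}\sum_{i\notin J}\rho_i .
$$

So $\lambda$ and the three functions $f_J$ agree outside a set of density at most $2q\,2^{12j}\rho$. Apply Lemma A.1 with $\eta=2^{-\lceil j/3\rceil}$, for which $\eta^{-3}\le2^{j+2}$. The distance is at most $24q\,2^{13j}\rho\le q\,2^{15j}\rho$. ∎

## B Additional discussion on equivariant sets and encodings

### B.1 Detailed proofs for the lower bounds

*Proof of Proposition 3.3.* Let $\mathcal I$ be as in Definition 3.2. We first treat $(k,t)$-FWL+. We show by induction on $l$ that $\mathcal C^l(\mathbf v)=\mathcal C^l(\theta\mathbf v)$ whenever $\theta\in\mathcal I$ is defined on $\mathbf v$. This holds for $l=0$ because $\theta$ is a partial isomorphism.

For the step, let $M_0(\mathbf v,w_1,\dots,w_t)$ be the list of $\mathcal C^{l-1}$-colors of $Q_{\mathbf w}(\mathbf v)$. For $j\in[t]$, let

$$
M_j(\mathbf v,w_{j+1},\dots,w_t)=\{\!\!\{M_{j-1}(\mathbf v,w_j,\dots,w_t)\mid w_j\in ES_j(\mathbf v)\}\!\!\}.
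$$

Members of $\mathcal I$ preserve $M_0$ by the induction hypothesis. Suppose they preserve $M_{j-1}$, and let $\theta\in\mathcal I$ be defined on the arguments of $M_j$. Restrict $\theta$ to these at most $k+t-j<s$ nodes and take the bijection $h$ of Definition 3.2. Each extension $\theta\cup\{w\mapsto h(w)\}$ preserves both $F$ and $M_{j-1}$. Thus $h$ maps $ES_j(\mathbf v)$ onto $ES_j(\theta\mathbf v)$ and matches equal values of $M_{j-1}$. So $\theta$ preserves $M_j$. The case $j=t$ completes the step.

Starting from the empty map and choosing $k$ successive extensions gives a color-preserving bijection $V(G)^k\to V(H)^k$. Hence the histograms agree.

For $s$-WL with $F$, members of $\mathcal I$ preserve initial colors. To compare the multisets for one position, restrict $\theta$ to the other $s-1$ entries and use the bijection $h$. Induction on the iteration and the same histogram argument finish the proof. ∎

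*Proof of Theorem 3.4.* Take $\mathcal G=\{G_b\mid b\in B\}$. Proposition 4.2 and (1) give connectivity, the order bound and part 1.

Let $F$ be as in part 2. Since $\beta\ge1$, we have $6a^2\le d$, so $a\le P^{d-1}$. By (1),

$$
\beta\le n^{1-(2a^2+4)/d}\le P^{d-2-2a^2}.
$$

The partition in Proposition 4.4 therefore has at most $2^{P^{d-2}}$ parts. By Propositions 4.1 and 4.3, the number of isomorphism classes in $\mathcal G$ is at least

$$
p^{P^{d-2}}/2^P\ge2^{2P^{d-2}}.
$$

So some part meets at least $2^{P^{d-2}}\ge2^{n^{1-4/d}}$ isomorphism classes. Its graphs are $\equiv_s^F$-equivalent for all $s\le P^{d-1}$, and $P^{d-1}\ge n^{1-3/d}$. ∎

*Proof of Theorem 3.5.* Since $t\ge1$, we have $6(k+1)^2\le d$. Using $k\ge2$ and $d\le n^{1/d}$, we get

$$
k+t\le dt\le d\,n^{1-54/d}\le n^{1-3/d}.
$$

Apply Theorem 3.4 to the membership encoding with $s=k+t$, and then apply Proposition 3.3. This proves the first statement.

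For the second, take $d=\lfloor(\log n/\log\log n)^{1/4}\rfloor$. For large $n$ we have $d\ge8$ and $4d^4\log d\le\log n$, so the first statement applies. If $k\le(\log n)^{1/9}$, then $(k+1)^2/d\to0$. ∎

### B.2 Detailed proofs for the upper bounds

The following fact is standard; compare [20].

**Lemma B.1.** *A permutation group $A$ on at most $n$ points has a subgroup with the same orbits that is generated by $O(\log n)$ elements.*

*Proof.* For $H\le A$, let $e(H)$ be the number of $H$-orbits minus the number of $A$-orbits. Call an $H$-orbit *small* if it contains at most half of its $A$-orbit. At least $e(H)$ orbits are small.

A uniformly random $g\in A$ moves a given point of a small orbit out of that orbit with probability at least $1/2$. So some $g$ fails to preserve at least $e(H)/2$ of the $H$-orbits. Each of these merges with another orbit in $\langle H,g\rangle$, which gives $e(\langle H,g\rangle)\le\frac34e(H)$. Starting from the trivial group, $O(\log n)$ such steps reach $e=0$. ∎

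*Proof of Proposition 3.6.* For each isomorphism class, fix a representative $G^*$ on $[\nu]$, where $\nu\le n$. Fix generators of a subgroup $H\le\operatorname{Aut}(G^*)$ as in Lemma B.1.

Given $v\in V(G)$, map it into $G^*$ by any isomorphism, and let $v^*$ be the least node in the automorphism orbit of its image. This node does not depend on the isomorphism. The code of $v$ lists $\nu$, the generators, $v^*$, and the row of $v^*$ in the adjacency matrix of $G^*$. It is equivariant and has $O(n\log^2n)$ bits.

Every edge of $G^*$ is the image under $H$ of an edge incident with some $v^*$. The set of codes therefore determines $G^*$. ∎

*Proof of Corollary 3.7.* Proposition 3.6 gives the upper bound. For the lower bound, apply Theorem 3.4 and Proposition 3.3 with the value of $d$ chosen in the proof of Theorem 3.5. ∎

*Proof of Proposition 3.8.* There are $2^{k-1}\ge\binom n2$ equality patterns of $k$-tuples with at most two distinct entries. All of them occur in every graph with $\nu\ge2$ nodes. Number these patterns, and write the representative $G^*$ as a string of $\binom\nu2$ bits.

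Put $ES(\mathbf v)=V(G)$ if $\mathbf v$ has the $j$-th pattern for some $j\le\binom\nu2$ and bit $j$ is 1. Put $ES(\mathbf v)=\emptyset$ otherwise. After one iteration, the color of $\mathbf v$ shows its pattern and whether $ES(\mathbf v)$ is empty. The histogram has $\nu^k$ entries, so it determines $\nu$ and all the bits. ∎

## C Additional discussion on twisted tensor graphs

### C.1 Detailed proofs for the code

*Proof of Proposition 4.1.*

**Orbits.** Write a tuple in $X^a$ as a $d\times a$ matrix and place an all-ones row above it. At most $a-1$ of the $d$ rows lie outside the span of the rows above them. An element of $\Gamma$ can leave these rows unchanged and turn all other rows into zero. So every orbit contains a matrix with at most $a-1$ nonzero rows. There are at most $(dp^a)^{a-1}\le p^{a^2-1}$ such matrices.

**The code.** Give the monomial $\xi_1^{e_1}\cdots\xi_d^{e_d}$ the weight $\sum_i ie_i$. Put $h=\lceil p/(2d^2)\rceil$. The $h^d$ monomials with all exponents below $h$ have weight below $p/2$. Hence, for some integer $D<p/2$, the number of monomials of weight exactly $D$ is at least

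$$
h^d/p\ge p^{d-1}/(2d^2)^d\ge p^{d-2}.
$$

Let $K$ and $K'$ be spanned by the monomials of weight at most $D$ and less than $D$, respectively, viewed as functions on $X$. These monomials have total degree below $p/2$. By the Schwartz-Zippel lemma, a nonzero polynomial of such degree is nonzero on more than half of $X$. Thus the monomials are linearly independent as functions, $K$ has relative distance at least $1/2$, and $\dim K/K'\ge p^{d-2}$.

Substituting an element of $\Gamma$ into a monomial returns that monomial plus terms of smaller weight. So $K$ is invariant, and $\gamma f-f\in K'$ for all $f\in K$ and $\gamma\in\Gamma$.

**The twists.** Let $B_0$ be a complement of $K^\perp$ in $(K')^\perp$, and put $B=B_0^{\otimes m}$. Then $\dim B\ge P^{d-2}$. The pairing embeds $B_0$ in the dual space of $K$. Tensor powers of injective linear maps are injective, so the pairing embeds $B$ in the dual space of $T$. This means $B\cap T^\perp=0$.

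For $b_0\in B_0$, $f\in K$ and $\gamma\in\Gamma$, we have $\langle\gamma b_0,f\rangle=\langle b_0,\gamma^{-1}f\rangle=\langle b_0,f\rangle$. Multiplying over the $m$ factors and extending bilinearly gives $\langle gb,f\rangle=\langle b,f\rangle$ for all $b\in B$, $f\in T$ and $g\in\Gamma^m$. ∎

### C.2 Local solutions

Index the variable $y_i(x)$ by $(i,x)$. Define $I(x)=[m]\times\{x\}$ for a point $x$, $I(\ell)=\{i\}\times\ell$ for an $i$-line $\ell$, and $I(*)=\emptyset$. For a set $S$ of cells, let $I(S)$ be the union of these index sets. The group $\Gamma^m$ permutes the cells and fixes $*$. Let $Z$ be the solution space of $\mathcal L_0$.

**Lemma C.1.** *For all $b\in\mathbb F^\Omega$ and all sets $S$ of at most $P^{d-1}$ cells, there are nonempty sets $A_b(S)\subseteq\mathbb F^{I(S)}$ with the following properties.*

1. *Every $z\in A_b(S)$ satisfies the constraints of $\mathcal L_b$ at the points and lines in $S$.*
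2. *If $\mathcal L_b$ is solvable, then $A_b(S)$ is the set of restrictions of its solutions.*
3. *If $S'\subseteq S$, then restriction maps $A_b(S)$ onto $A_b(S')$.*
4. *If $z\in A_b(S)$ and $z'\in A_{b'}(S)$, then $z'\pm z\in A_{b'\pm b}(S)$.*
5. *For $g\in\Gamma^m$, we have $gA_b(S)=A_{gb}(gS)$.*

*Proof.* By the definition of $Z$, a vector $\phi=(\phi_1,\dots,\phi_m)$ lies in $Z^\perp$ exactly when some $\lambda\in\mathbb F^\Omega$ satisfies $\phi_i-\lambda\in K_i$ for all $i$. Call such a $\lambda$ a *multiplier* of $\phi$. The multipliers of $\phi$ form a coset of $T$. Call a multiplier *light* if its density is below $2^{-m}/3$. Since $T$ has relative distance at least $2^{-m}$, there is at most one light multiplier.

Let $W(S)$ be the space of all $\phi\in Z^\perp$ supported in $I(S)$. We show that every $\phi\in W(S)$ has a light multiplier. Take any multiplier $\lambda$. On every $i$-line where $\phi_i$ vanishes, $\lambda$ lies in $K$. Each remaining line belongs to $S$ or passes through a point of $S$, so there are at most $mP^{d-1}$ of them in total. There are $P^d/q$ lines in each direction. Lemma A.2 gives

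$$
\operatorname{dist}(\lambda,T)\le\frac{mq^22^{15m}}{P}<\frac{2^{-m}}3 .
$$

The last step uses $3m2^{16m}\le2^{17m}\le P^{1/4}$ and $q^2=p^{2d}\le P^{1/4}$. Subtracting a nearest word of $T$ from $\lambda$ gives a light multiplier, which we denote by $\lambda(\phi)$. By uniqueness it does not depend on $S$.

For $\phi,\psi\in W(S)$, the function $\lambda(\phi)+\lambda(\psi)-\lambda(\phi+\psi)$ lies in $T$ and has density below $2^{-m}$. It is therefore zero. As $\mathbb F$ is a prime field, $\lambda(\cdot)$ is linear on $W(S)$. Define

$$
A_b(S)=\{z\in\mathbb F^{I(S)}\mid\langle\phi,z\rangle=\langle\lambda(\phi),b\rangle\text{ for all }\phi\in W(S)\}.
$$

The right-hand side of the equation is linear in $\phi$, so $A_b(S)$ is nonempty. Inside $\mathbb F^{I(S)}$, the space $W(S)$ is the orthogonal complement of $Z|_{I(S)}$. Hence $A_b(S)$ is a coset of $Z|_{I(S)}$. We now check the five properties.

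1. For a point $x\in S$, let $\delta_x$ be its indicator function. The vector $(\delta_x,\dots,\delta_x)\in W(S)$ has the light multiplier $\delta_x$, which gives the point equation. For an $i$-line $\ell\in S$, let $\phi_i$ be a word of $K$ on $\ell$, and let all other entries of $\phi$ vanish. Its light multiplier is $0$, which gives the line constraint.
2. A solution $y$ has $y_i\in K_i^\perp$. So $\langle\phi,y\rangle=\sum_i\langle\lambda(\phi),y_i\rangle=\langle\lambda(\phi),b\rangle$ for $\phi\in W(S)$. The restrictions of solutions thus form a coset of $Z|_{I(S)}$ inside $A_b(S)$, and the two sets coincide.
3. Since $W(S')\subseteq W(S)$, restriction maps $A_b(S)$ into $A_b(S')$. The image is a coset of $Z|_{I(S')}$, so it is all of $A_b(S')$.
4. The defining equations are linear in $(z,b)$.
5. The element $g$ preserves each $K_i$, the pairing and density. Hence $gW(S)=W(gS)$ and $\lambda(g\phi)=g\lambda(\phi)$. ∎

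### C.3 Detailed proofs for the graphs

We use two types of maps between the graphs. Write $V_b(S)$ for the nodes of $G_b$ owned by cells in $S$. Write $S(U)$ for the set of owners of a set or tuple $U$ of nodes.

**Shifts.** Let $S$ be any set of cells, and let $z\in\mathbb F^{I(S)}$ satisfy the constraints of $\mathcal L_{b'-b}$ at the cells in $S$. Extend $z$ to the auxiliary variables of the lines in $S$ by (2). Define $\tau_z:V_b(S)\to V_{b'}(S)$ by

$$
(u,\alpha,j)\mapsto(u,\alpha+z(u),j),\qquad(e,\mu)\mapsto(e,\mu+z),
$$

fixing anchors, hubs and leaves. This is a bijection on each cell. It preserves kinds, cycles, cliques and the condition $\mu(u)=\alpha$. So it is an isomorphism of induced subgraphs. In particular, a solution $y$ of $\mathcal L_{b'-b}$ gives an isomorphism $\tau_y:G_b\to G_{b'}$.

**Symmetries.** An element $g=(g_1,\dots,g_m)\in\Gamma^m$ renames the variables by

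$$
y_i(x)\mapsto y_i(gx),\qquad r_{\ell,f,\gamma,j}\mapsto r_{g\ell,f,g_i\gamma,j}\quad\text{for an $i$-line }\ell .
$$

Since $g(\ell(\gamma\xi))=(g\ell)(g_i\gamma\xi)$, this permutes the equations (2). It sends the point equations for $b$ to those for $gb$. It therefore induces an isomorphism $g:G_b\to G_{gb}$. In particular, $\Gamma^m$ acts on $G_0$ by automorphisms.

The extension to auxiliary variables is unique and linear on each line. So shifts are compatible with restriction to fewer cells, and

$$
\tau_{z'}\circ\tau_z=\tau_{z+z'},\qquad g\circ\tau_z=\tau_{gz}\circ g. \tag{3}
$$

**Lemma C.2.** *Every cell owns at most $P$ nodes. Suppose a group of automorphisms of $G_b$ contains, for each $g\in\Gamma^m$, an element that permutes the cells as $g$ does. Then this group has at most $P^{2a^2}$ orbits on $a$-tuples of nodes.*

*Proof.* A point owns $p^{m-1}$ nodes. The cell $*$ owns at most $(m+6)^2\le P$ nodes. Since $\dim K\le q$, a line owns at most $3q^2|\Gamma|$ variables and at most $3q^2|\Gamma|$ equations. Its number of nodes is therefore at most

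$$
1+3q^2|\Gamma|(3p+p^2)\le p^{3+2d+d(d+1)/2}\le p^{d^2}=P .
$$

A cell can be described by a point $x$ and one of $m+2$ labels: $x$ itself, the $i$-line through $x$, or $*$. This description respects the action of $\Gamma^m$. By Proposition 4.1, $\Gamma^m$ has at most $P^{a^2-1}$ orbits on $\Omega^a$. So it has at most $(m+2)^aP^{a^2-1}\le P^{a^2+a-1}$ orbits on $a$-tuples of cells.

Choose one representative of each of these orbits. Every orbit of node tuples contains a tuple whose owners form a representative, and each representative accounts for at most $P^a$ node tuples. The number of orbits is at most $P^{a^2+2a-1}\le P^{2a^2}$. ∎

*Proof of Proposition 4.2.* One hub is adjacent to every node $(u,\alpha,0)$, and every node has a path to such a node. So $G_b$ is connected. The size of each cell is independent of $b$, and the order is at most

$$
P^d\cdot\frac Pp+\frac{mP^d}{q}\cdot P+P\le P^{d+1}.
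$$

Let $b\in B$ and $g\in\Gamma^m$. Since $b-gb\in T^\perp$, the system $\mathcal L_{b-gb}$ has a solution $y$. Then $\tau_y\circ g$ is an automorphism of $G_b$ that permutes the cells as $g$ does. Lemma C.2 gives the orbit bound. ∎

Next we determine what an arbitrary isomorphism can do.

**Lemma C.3.** *Every isomorphism $\varphi:G_b\to G_{b'}$ permutes the cells and induces on $\Omega$ an element of $\operatorname{Sym}(X)^m$. If this element is the identity, then $b'-b\in T^\perp$.*

*Proof.* The leaves are the only nodes of degree one, and the hubs have different numbers of leaves. So $\varphi$ fixes every hub and preserves kinds. The variable cycles are the components induced by the three cycle kinds. The equation cliques are the components induced by the two equation kinds. The nodes of a line are its anchor and the non-hub neighbors of that anchor. Hence $\varphi$ permutes the cycles, the cliques, the points, and the lines of each direction.

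A point lies on a line exactly when an edge joins their cells. So the induced permutation of $\Omega$ maps $i$-lines to $i$-lines for every $i$. Two points have the same $i$-th coordinate exactly when they are connected by a chain of lines of other directions. The permutation therefore lies in $\operatorname{Sym}(X)^m$.

Suppose it is the identity. Then every line is fixed. Among the cycles of the $i$-line through $x$, only that of $y_i(x)$ is adjacent to the clique of $x$. So this cycle is mapped to itself. As kinds are preserved, $\varphi$ acts on it by $\alpha\mapsto\alpha+z_i(x)$ for some $z_i(x)\in\mathbb F$. Comparing the neighbors of a node in the clique of $x$ with those of its image gives $\sum_iz_i(x)=b'(x)-b(x)$.

Now fix an $i$-line $\ell$. Its equations are homogeneous, so we may consider the set of nodes $(u,0,0)$ and $(e,0)$ for all its variables $u$ and equations $e$. This set has exactly one node in each cycle and each clique of $\ell$. It also contains all cycle neighbors of its clique nodes. Its image under $\varphi$ has the same properties.

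Write the cycle nodes of the image as $(u,\zeta(u),0)$. The image node in the clique of $e$ is a satisfying assignment that agrees with $\zeta$. So $\zeta$ satisfies every equation (2) of $\ell$. Since $\zeta(y_i(x))=z_i(x)$ for $x\in\ell$, we get $z_i|_\ell\in K^\perp$. Thus $z$ solves $\mathcal L_{b'-b}$, and $b'-b\in T^\perp$. ∎

*Proof of Proposition 4.3.* Fix $b\in B$. For each $b'\in B$ with $G_{b'}\simeq G_b$, choose an isomorphism $G_b\to G_{b'}$. Suppose the choices for $b'$ and $b''$ induce the same permutation of $\Omega$. Then some isomorphism $G_{b'}\to G_{b''}$ induces the identity, and Lemma C.3 gives $b''-b'\in B\cap T^\perp=0$. The number of possible $b'$ is therefore at most $(q!)^m\le2^{mq^2}\le2^P$. ∎

It remains to handle the encoding. Fix $F$ of arity $a\le P^{d-1}$. We use local solutions to transport its values from $G_b$ to $G_0$. For $b\in\mathbb F^\Omega$, define the *fingerprint* $\Phi_b:V(G_0)^a\to\{0,1\}^\beta$ by

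$$
\Phi_b(\mathbf v)=F_{G_b}(\tau_z\mathbf v),\qquad z\in A_b(S(\mathbf v)).
$$

**Lemma C.4.** *The value $\Phi_b(\mathbf v)$ does not depend on $z$. For $b\in B$, the function $\Phi_b$ is constant on the orbits of $\Gamma^m$.*

*Proof.* Put $S=S(\mathbf v)$. Suppose $b'-b\in T^\perp$, and take $z\in A_b(S)$ and $z'\in A_{b'}(S)$. By parts 4 and 2 of Lemma C.1, $z'-z$ is the restriction of a solution $y$ of $\mathcal L_{b'-b}$. The isomorphism $\tau_y:G_b\to G_{b'}$ sends $\tau_z\mathbf v$ to $\tau_{z'}\mathbf v$. So $F$ has the same value on these two tuples. Taking $b'=b$ shows that $\Phi_b$ is well defined. The general case shows that $\Phi_b=\Phi_{b'}$ whenever $b'-b\in T^\perp$.

For $g\in\Gamma^m$, part 5 of Lemma C.1 and (3) give

$$
\Phi_{gb}(g\mathbf v)=F_{G_{gb}}(\tau_{gz}\,g\mathbf v)=F_{G_{gb}}(g\,\tau_z\mathbf v)=F_{G_b}(\tau_z\mathbf v)=\Phi_b(\mathbf v).
$$

If $b\in B$, then $gb-b\in T^\perp$, so $\Phi_{gb}=\Phi_b$. Hence $\Phi_b(g\mathbf v)=\Phi_b(\mathbf v)$. ∎

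*Proof of Proposition 4.4.* Partition $B$ by fingerprint. By Lemma C.2, $\Gamma^m$ has at most $P^{2a^2}$ orbits on $V(G_0)^a$. By Lemma C.4, there are at most $2^{\beta P^{2a^2}}$ parts.

Suppose $\Phi_b=\Phi_{b'}$ and $s\le P^{d-1}$. Let

$$
\mathcal I=\{\tau_z|_U\mid U\subseteq V(G_b),\ |U|\le s,\ z\in A_{b'-b}(S(U))\}.
$$

By part 1 of Lemma C.1, this is a nonempty set of partial isomorphisms from $G_b$ to $G_{b'}$. We verify the three conditions of Definition 3.2.

1. Let $\tau_z|_U\in\mathcal I$ and $\mathbf u\in U^a$. Restrict $z$ to $I(S(\mathbf u))$. Choose $z_0\in A_b(S(\mathbf u))$ and put $\mathbf v=\tau_{z_0}^{-1}\mathbf u\in V(G_0)^a$. Then $z+z_0\in A_{b'}(S(\mathbf u))$, so
$$
F_{G_b}(\mathbf u)=\Phi_b(\mathbf v)=\Phi_{b'}(\mathbf v)=F_{G_{b'}}(\tau_{z+z_0}\mathbf v)=F_{G_{b'}}(\tau_z\mathbf u).
$$
2. Closure under restriction follows from part 3 of Lemma C.1.
3. Let $\theta=\tau_z|_U$ with $|U|<s$. For each cell $c$, part 3 of Lemma C.1 provides an extension $z_c\in A_{b'-b}(S(U)\cup\{c\})$ of $z$. Define $h$ to equal $\tau_{z_c}$ on the nodes owned by $c$. It is a bijection on every cell, so it is a bijection $V(G_b)\to V(G_{b'})$. For a node $u$ owned by $c$, the map $\theta\cup\{u\mapsto h(u)\}$ is $\tau_{z_c}|_{U\cup\{u\}}$, which belongs to $\mathcal I$.

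Therefore $G_b\equiv_s^FG_{b'}$. ∎
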